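\documentclass[onecolumn,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Quantum certification for non-iid sources that react with a delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time-averaged state of an adaptive quantum source can be reconstructed at the same cost as an i.i.d.\ state. For i.i.d.\ sources, however, certifying a known target is much cheaper than tomography: it takes $\Theta(d^{3/2}/\epsilon^2)$ single-copy measurements instead of $\Theta(d^3/\epsilon^2)$. We determine how slowly a source must react for this advantage to survive. Suppose that settings and outcomes reach the source after $\ell$ rounds. Certifying its average state to trace-norm accuracy $\epsilon$ then takes $\Theta(d^3/\epsilon^2)$ rounds for every $\ell\le d/(3\epsilon^2)$, and $\Theta(d^3/(\ell\epsilon^4)+d^{3/2}/\epsilon^2)$ rounds for every $\ell\ge3d/\epsilon^2$. Thus the cost stays at that of tomography over a long range of delays, and then falls by a factor of order $d$ while the delay grows ninefold. Below this threshold, a source with the wrong average can reproduce the ideal measurement statistics exactly. We also show that, against adaptive devices, projected least-squares tomography is optimal up to a logarithm for estimating the purity of the average state and for certifying the average channel.
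\end{abstract}

\maketitle

\section{Introduction}

Quantum state certification asks whether a device prepares a prescribed state $\sigma$. Its appeal is that it costs less than tomography. Suppose that the device emits independent and identically distributed (i.i.d.) copies of a $d$-dimensional state, which are measured one at a time. Reconstruction to trace-norm accuracy $\epsilon$ takes $\Theta(d^3/\epsilon^2)$ copies~\cite{guta,chlls}. Deciding whether the state equals $\sigma$ or is $\epsilon$-far from it takes only $\Theta(d^{3/2}/\epsilon^2)$ copies for the hardest target, the maximally mixed state~\cite{bcl,clo,chll}.

Much of this theory extends beyond identical copies. Zambrano~\cite{zambrano} proved that projected least-squares (PLS) tomography recovers the time average $\bar\rho_N=\frac1N\sum_t\rho_t$ at the i.i.d.\ rate, even if each $\rho_t$ is chosen in response to earlier settings and outcomes. Linear properties of $\bar\rho_N$ also keep their i.i.d.\ cost~\cite{shadows,navarro}. Certification of a mixed average has been studied for sources that vary but do not respond. Garg \emph{et al.}~\cite{garg} treated classical distributions, and De~Palma \emph{et al.}~\cite{depalma} showed that collective measurements certify the average of a fixed product state at the i.i.d.\ rate.

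Feedback changes the picture. Consider a source that is measured in the computational basis and secretly selects a random half of the basis states. In each round it gives weight $1/d$ to every outcome already seen, and spreads the remaining weight evenly over its unseen secret states. For $d/2$ rounds the outcomes are exactly independent and uniform, although $\bar\rho_N$ occupies only half of the space. Without feedback, an excess of repeated outcomes would expose the uniform mixture of the secret states after about $\sqrt d$ rounds. This source is tailored to one basis and must respond immediately, whereas real feedback has latency. How slowly must a source react before its average is cheaper to certify than to reconstruct?

Our main result answers this question for arbitrary single-copy measurements. If the source learns each setting and outcome after $\ell$ rounds, the optimal number of rounds is, up to universal constants,
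\begin{equation}
N_\star=
\begin{cases}
\dfrac{d^3}{\epsilon^2}, & \ell\le\dfrac{d}{3\epsilon^2},\\[3mm]
\dfrac{d^3}{\ell\epsilon^4}+\dfrac{d^{3/2}}{\epsilon^2}, & \ell\ge\dfrac{3d}{\epsilon^2}.
\end{cases}
\label{eq:rate}
\end{equation}
A delay exponential in the number of qubits can therefore leave certification as expensive as tomography. Near $\ell=d/\epsilon^2$ the cost falls abruptly to order $d^2/\epsilon^2$. It reaches the i.i.d.\ value only when the delay is comparable to the length of the whole i.i.d.\ experiment.

The same methods show that other shortcuts disappear for fully adaptive devices. Estimating $\tr(\bar\rho_N^2)$ to accuracy $\eta\ge1/d$ takes $\tilde\Theta(d/\eta^2)$ rounds, and certifying an average channel in diamond norm takes $\tilde\Theta(d^6/\epsilon^2)$. In both cases the tomography protocol of Ref.~\cite{zambrano} is essentially the best one can do.

Section~\ref{sec:state} introduces the delay model and states the results for states. Section~\ref{sec:channel} treats channels, and Section~\ref{sec:conclusions} discusses their scope. The appendices contain the proofs.

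\section{Robust quantum state certification}\label{sec:state}

Throughout, $d\ge2$, logarithms are natural, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The letters $c,C$ denote positive universal constants whose values may change. We assume $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le0.1$ is a universal constant fixed in Appendix~\ref{app:gaussian}.

\subsection{Physical model with delayed feedback}

In round $t=1,\dots,N$, the experimenter measures one system with a finite POVM $\{\Pi_y\}$, which may depend on the earlier record $Y_{<t}$. As in Ref.~\cite{zambrano}, the entry $Y_t$ contains both the random setting and the result. A private random seed adds no power, because each setting, and the final decision, can instead be drawn from its conditional distribution given the record.

A source has \emph{delay} $\ell\ge1$ if
\begin{equation}
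\rho_t=\rho_t(\Lambda,Y_1,\dots,Y_{t-\ell}),\qquad
\Pr(Y_t=y\mid\Lambda,Y_{<t})=\tr(\Pi_y\rho_t),
\end{equation}
where $\Lambda$ collects its hidden randomness. The source may know the protocol. Delay $\ell=1$ describes the fully adaptive sources of Ref.~\cite{zambrano}, and $\ell\ge N$ describes arbitrary drift without feedback. A source with delay $\ell$ also has every smaller delay.

We say that a protocol \emph{certifies} $\sigma$ to accuracy $\epsilon$ against delay $\ell$ if it meets two conditions:
\begin{enumerate}
\item The ideal source, with $\rho_t=\sigma$ for all $t$, is rejected with probability at most $0.1$.
\item Every source with delay $\ell$ satisfies $\Pr(\text{accept and }\|\bar\rho_N-\sigma\|_1>\epsilon)\le0.1$.
\end{enumerate}
The second condition uses a joint event because $\bar\rho_N$ is random. For a pure target it suffices to estimate the fidelity, which is linear~\cite{navarro}. The difficulty studied here arises for mixed targets.

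Let $P_0$ be the distribution of the record under the ideal source. A protocol fails if some source has a record within total variation distance $0.1$ of $P_0$ and satisfies
\begin{equation}
\Pr(\|\bar\rho_N-\sigma\|_1>\epsilon)\ge1/2.
\label{eq:fool}
\end{equation}
Indeed, the first condition then forces the event in the second to have probability at least $0.3$.

\subsection{What a certificate implies}

For $\ell=1$, every certification protocol contains a tomography protocol. This holds for any set of available measurements, including Pauli bases.

\begin{theorem}\label{thm:reduction}
Suppose that an $N$-round protocol certifies $\sigma$ to accuracy $\epsilon$ against delay $1$. Let $\omega$ be drawn from any known prior on the states satisfying $\omega\preceq2\sigma$. Then at most $N$ copies of $\omega$, measured with POVMs used by the protocol, give an estimate with $\|\hat\omega-\omega\|_1\le2\epsilon$ with probability at least $0.8$.
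\end{theorem}

\begin{proof}
Let the source hold $\omega$ as its hidden variable, and define recursively
\begin{equation}
\rho_t=\tfrac12\,\omega+\tfrac12(2\sigma-\omega_{t-1}),\qquad
\omega_t=\E[\omega\mid Y_{\le t}].
\label{eq:innovation}
\end{equation}
Since $\omega_{t-1}\preceq2\sigma$, this is a mixture of two states. Moreover, $\E[\rho_t\mid Y_{<t}]=\sigma$, so the record has distribution $P_0$. The two certification conditions then give $\|\bar\rho_N-\sigma\|_1\le\epsilon$ with probability at least $0.8$. But $\bar\rho_N-\sigma=(\omega-\hat\omega)/2$, where $\hat\omega=\frac1N\sum_t\omega_{t-1}$ is a function of the record. A learner can generate this record herself. In each round she tosses a fair coin, and either measures a copy of $\omega$ or simulates the measurement on the known state $2\sigma-\omega_{t-1}$.
\end{proof}

The source in Eq.~\eqref{eq:innovation} emits only the part of its secret that the experimenter has not yet learned. This device comes from feedback coding~\cite{sk} and also underlies Kyle's model of insider trading~\cite{kyle}. It relies on an up-to-date record, and a delay gives the experimenter a way around it.

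\subsection{Certification protocol}\label{sec:protocol}

For short delays we use tomography. The linear estimator $\hat L_N$ of Ref.~\cite{zambrano}, built from a projective $2$-design, averages conditionally unbiased matrices of squared Frobenius norm $d^2+d-1$. Martingale differences are orthogonal, so
\begin{equation}
\E\|\hat L_N-\bar\rho_N\|_1^2\le d\,\E\|\hat L_N-\bar\rho_N\|_F^2\le2d^3/N.
\label{eq:tomography}
\end{equation}
Accepting when $\|\hat L_N-\sigma\|_1\le\epsilon/2$ thus certifies $\sigma$ against every delay once $N\ge80d^3/\epsilon^2$.

For long delays we adapt the random-basis test of Ref.~\cite{bcl}, replacing the basis before the source can respond to it. There are three steps.
\begin{enumerate}
\item \textit{Data Collection.} Divide the rounds into $B=\lceil N/\ell\rceil$ consecutive blocks of lengths $L_b\le\ell$. For each block, draw a fresh $U$ from a unitary $4$-design and measure every system in the basis formed by its columns.

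\item \textit{Collision Counting.} Let $k_t$ be the result in round $t$, let $e_k$ be the standard basis of $\mathbb R^d$, and let $q$ be the diagonal of $U^\dagger\sigma U$. Summing over ordered pairs in block $b$, compute
\begin{equation}
Z_b=\frac{d+1}{L_b}\sum_{t\ne t'}\langle e_{k_t}-q,\,e_{k_{t'}}-q\rangle.
\end{equation}

\item \textit{Decision.} Put $T=N\epsilon^2/d$. Accept if $Z_1+\dots+Z_b\le T/6$ for every $b\le B$.
\end{enumerate}

\subsection{Non-asymptotic guarantees}

The analysis has three parts: a guarantee for this test, and two sources that limit all protocols. They are proved in Appendices~\ref{app:test}--\ref{app:frozen}.

\begin{proposition}\label{prop:test}
Let $\ell\ge3d/\epsilon^2$ and $N\ge24d/\epsilon^2$. For every target $\sigma$, both error probabilities of the collision test are at most
\begin{equation}
C\left(\frac{d^3}{\ell N\epsilon^4}+\frac{d^3}{N^2\epsilon^4}+\frac1d\right).
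\end{equation}
\end{proposition}

In the next two statements the target is $\id/d$. The first source subtracts a posterior mean, as in Eq.~\eqref{eq:innovation}, but computes it from an outdated record.

\begin{proposition}\label{prop:gaussian}
For every protocol and every $\ell$, there is a source with delay $\ell$ whose record has a distribution $P$ such that
\begin{equation}
\KL(P\|P_0)\le\frac{CN\min\{\ell-1,N\}\,\epsilon^4}{d^3},
\qquad
\Pr\bigl(\|\bar\rho_N-\id/d\|_1>\epsilon\bigr)\ge0.9-\frac{CN\epsilon^2}{d^3}.
\end{equation}
\end{proposition}

This gives the tomography rate only for delays up to order $1/\epsilon^2$. Reaching $d/\epsilon^2$ requires a different mechanism. As observed in Ref.~\cite{zambrano}, independent Haar-random pure states cannot be distinguished from copies of $\id/d$. The average of $\ell\ge d$ such states differs from $\id/d$ by about $\sqrt{d/\ell}$, which equals $\epsilon$ at the threshold in Eq.~\eqref{eq:rate}. Ordinarily this fluctuation fades as the run continues. The second source uses slow feedback to preserve it.

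\begin{proposition}\label{prop:frozen}
Fix integers $K\ge2$ and $n>h\ge1$. For every protocol, there is a source with delay $(K-1)h+1$ that emits pure states and whose record has distribution exactly $P_0$. Its average can be written as $\bar\rho_N=\bar\Gamma+R_1+R_2$, where $\bar\Gamma$ is the average of $Kn$ independent Haar-random pure states, and
\begin{equation}
\E\|R_1\|_1\le\sqrt{\frac{8N}{Khnd}\log\frac{n}{n-h}},
\qquad
\E\|R_2\|_F^2\le\frac4N.
\label{eq:frozen}
\end{equation}
\end{proposition}

The construction is a form of posterior matching~\cite{sf}, in its optimal-transport version~\cite{mc}. Each block of $h$ states is drawn from a pool of $n$ states that looks freshly random to the experimenter, but whose average stays close to a hidden matrix. The key estimate is that a block reveals at most $\log[n/(n-h)]$ nats about this matrix, in any dimension and under any adaptive single-copy measurements. The fluctuation has about $d^2$ parameters, so it survives for about $d^2$ blocks.

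Combining the three propositions gives the main result (Appendix~\ref{app:theorems}).

\begin{theorem}\label{thm:main}
Let $\ell\le d/(3\epsilon^2)$ or $\ell\ge3d/\epsilon^2$, and let $N_\star$ be given by Eq.~\eqref{eq:rate}. If $N\ge CN_\star$, every $d$-dimensional target can be certified to accuracy $\epsilon$ against delay $\ell$. If $N\le cN_\star$, no single-copy protocol certifies $\id/d$ to accuracy $\epsilon$ against delay $\ell$, even with adaptively chosen measurements.
\end{theorem}

\subsection{Estimating nonlinear properties of the average}

Reference~\cite{zambrano} shows that the average purity of the preparations cannot be estimated from one copy per round. It also notes that tomography gives access to the purity of the average state. For i.i.d.\ sources this would be wasteful, since $\mathcal O(\sqrt d/\eta+1/\eta^2)$ single-copy measurements suffice for accuracy $\eta$~\cite{anshu}. For adaptive sources it is not.

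\begin{theorem}\label{thm:purity}
Let $1/d\le\eta\le2^{-12}$. Any single-copy protocol that estimates $\tr(\bar\rho_N^2)$ to within $\eta$ with probability at least $0.9$, for every source with delay $1$, requires $N\ge cd/\eta^2$. The purity of the PLS estimator achieves this guarantee for $N\ge Cd\log(2d)/\eta^2$.
\end{theorem}

\section{Robust quantum process certification}\label{sec:channel}

Now let the device apply a channel $\mathcal E_t$ on $\mathbb C^d$, chosen from $\Lambda$ and $Y_{<t}$. In each round the experimenter prepares an input, possibly entangled with an ancilla, and measures the output together with the ancilla. Both choices may be adaptive, but no quantum memory is kept between rounds. Certification is defined as before, with $\bar{\mathcal E}_N=\frac1N\sum_t\mathcal E_t$ and the diamond norm.

For an i.i.d.\ device, the completely depolarizing channel can be certified with $\tilde{\mathcal O}(d^{7/2}/\epsilon^2)$ uses~\cite{ffgo}. Adaptivity raises this to the cost of process tomography.

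\begin{theorem}\label{thm:channel}
Certifying the completely depolarizing channel to diamond-norm accuracy $\epsilon$ against adaptive devices requires $N\ge cd^6/\epsilon^2$. Every target channel can be certified with $N\ge Cd^6\log(2d)/\epsilon^2$.
\end{theorem}

The upper bound follows from Theorem~3 of Ref.~\cite{zambrano}, which reconstructs $\bar{\mathcal E}_N$ to diamond-norm accuracy $\epsilon/2$ with probability $0.9$ in this many rounds. One accepts if the estimate is within $\epsilon/2$ of the target. The lower bound is proved in Appendix~\ref{app:theorems}.

\section{Conclusions}\label{sec:conclusions}

Tomography of the average state is insensitive to feedback, but certification is not. Its advantage comes from correlations between outcomes in different rounds, and a source that reads the record can cancel these correlations. Only rounds separated by less than the reaction time remain useful. Even those help only when the deviation to be detected exceeds the natural fluctuation of $\ell$ pure states, which explains the abrupt transition.

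For independent sources, the hidden randomness of the preparations already obstructs classical testing with one sample per source~\cite{garg}. In the quantum case it costs only order $d/\epsilon^2$ copies, which i.i.d.\ certification needs anyway~\cite{depalma}. Proposition~\ref{prop:frozen} shows that feedback amplifies this otherwise harmless effect by a factor $d^2$ for single-copy protocols. The de Finetti approach of Ref.~\cite{fkmo} also handles correlated sources, but it concerns a randomly retained system rather than the realized average.

Our lower bounds allow sources with unlimited computing power and access to past settings. We have not located the transition inside the window $1/3<\ell\epsilon^2/d<3$, where our bounds place the cost between orders $d^2/\epsilon^2$ and $d^3/\epsilon^2$. The corresponding trade-off for joint measurements on several systems also remains open.

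\appendix

\section{Statistical tools}\label{app:tools}

We use the chain rules for relative entropy and mutual information, Pinsker's inequality, and the bound $\KL(p\|q)\le\sum_y(p_y-q_y)^2/q_y$. We also need the following standard facts.

\emph{Haar moments.} For a Haar-random unit vector $u\in\mathbb C^d$, the operator $\E(uu^\dagger)^{\otimes k}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+k-1)$. Hence, for Hermitian $A,A'$, traceless Hermitian $W$, and $Q\succeq0$,
\begin{align}
\E\,(u^\dagger Au)(u^\dagger A'u)&=\frac{\tr A\,\tr A'+\tr(AA')}{d(d+1)},\label{eq:haar2}\\
\E\,(u^\dagger Qu)(u^\dagger Wu)^2&=\frac{\tr Q\,\tr W^2+2\tr(QW^2)}{d(d+1)(d+2)}\le\frac{3\tr Q\,\|W\|_F^2}{d(d+1)^2}.\label{eq:haar3}
\end{align}

\emph{Poincar\'e inequality}~\cite{meckes}. A smooth real function of a Haar-random $d\times d$ unitary satisfies $\Var f\le(6/d)\,\E\|\nabla f\|_F^2$.

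\emph{Brascamp--Lieb inequality}~\cite{bl}. Suppose that a probability density on a Euclidean space is proportional to $e^{-|x|^2/2s^2}$ times a log-concave function. Then its covariance operator has norm at most $s^2$.

\emph{Concentration on spheres}~\cite{ledoux}. Let $F$ be a function of $n$ independent Haar-random unit vectors in $\mathbb C^d$, and suppose it is $L$-Lipschitz for the Euclidean distance on $\mathbb C^{dn}$. Then $\E e^{x(F-\E F)}\le e^{x^2L^2/2d}$ for all real $x$.

\emph{Transport inequality}~\cite{bg}. Let $\mu$ be a probability measure on a compact metric space. Suppose that $\E_\mu e^{x(f-\E_\mu f)}\le e^{vx^2/2}$ for every $1$-Lipschitz $f$ and every real $x$. Then any probability measure $\nu$ can be coupled to $\mu$ with expected distance at most $\sqrt{2v\KL(\nu\|\mu)}$.

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

\subsection{Mean and variance in one block}

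Condition on $\Lambda$ and on the record before block $b$. Because $L=L_b\le\ell$, this fixes every state in the block, and $U$ is independent of them. Put
\begin{equation}
\Delta_t=\rho_t-\sigma,\qquad S=\sum_{t\in b}\Delta_t,\qquad a_b=\|S\|_F^2/L,
\end{equation}
and note that $\|\Delta_t\|_F^2\le2$. Given $U$, the first two moments of $Z_b$ have degree at most four in each of $U$ and $U^\dagger$. We may therefore take $U$ to be Haar random, with columns $u_k$.

For traceless Hermitian $W$, let $f_W(U)=(d+1)\sum_k(u_k^\dagger Wu_k)^2$. Equation~\eqref{eq:haar2} gives $\E f_W=\|W\|_F^2$. The outcomes are independent given $U$, so
\begin{equation}
\E[Z_b\mid U]=\frac1L\Bigl(f_S-\sum_tf_{\Delta_t}\Bigr),
\qquad
a_b-2\le z_b:=\E Z_b\le a_b.
\label{eq:mean}
\end{equation}

Write $W_U=U^\dagger WU$, and let $W_0$ be its diagonal part. For anti-Hermitian $A$, the derivative of $f_W(Ue^{xA})$ at $x=0$ is $2(d+1)\tr([W_0,W_U]A)$. Thus
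\begin{equation}
\|\nabla f_W\|_F^2\le16(d+1)^2\|W_0W_U\|_F^2
=16(d+1)^2\sum_k(u_k^\dagger Wu_k)^2\,u_k^\dagger W^2u_k.
\end{equation}
By Eq.~\eqref{eq:haar3}, the right side has mean at most $48\|W\|_F^4$. The Poincar\'e inequality gives $\Var f_W\le288\|W\|_F^4/d$. The triangle inequality for standard deviations then yields
\begin{equation}
\Var\bigl(\E[Z_b\mid U]\bigr)\le288(a_b+2)^2/d.
\label{eq:var1}
\end{equation}

Now fix $U$. Let $p_t$ and $v_t$ be the diagonals of $U^\dagger\rho_tU$ and $U^\dagger(S-\Delta_t)U$, and put $\xi_t=e_{k_t}-p_t$. Then
\begin{equation}
Z_b-\E[Z_b\mid U]=\frac{2(d+1)}{L}\Bigl(\sum_t\langle\xi_t,v_t\rangle+\sum_{t<t'}\langle\xi_t,\xi_{t'}\rangle\Bigr).
\end{equation}
The $\xi_t$ are independent and centered, so all summands are uncorrelated. Their covariance matrices are at most $\operatorname{diag}(p_t)$. Hence the two kinds of summands have second moments at most $\sum_kp_{t,k}v_{t,k}^2$ and $\langle p_t,p_{t'}\rangle$. By Eqs.~\eqref{eq:haar2} and~\eqref{eq:haar3}, their averages over $U$ are at most $3\|S-\Delta_t\|_F^2/(d+1)^2$ and $2/(d+1)$. Since $\sum_t\|S-\Delta_t\|_F^2\le L^2a_b+2L$,
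\begin{equation}
\E\Var(Z_b\mid U)\le12a_b+24+4(d+1).
\end{equation}
Adding Eq.~\eqref{eq:var1} and using $2a_b\le d+a_b^2/d$, we obtain
\begin{equation}
\Var Z_b\le C(d+a_b^2/d).
\label{eq:var}
\end{equation}

\subsection{Combining the blocks}

For the ideal source, $a_b=z_b=0$. Kolmogorov's maximal inequality bounds the rejection probability by $CBd/T^2$.

For a general source, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_ba_b\ge N\|\bar\rho_N-\sigma\|_F^2\ge\frac Nd\|\bar\rho_N-\sigma\|_1^2.
\end{equation}
Set $w_b=1$ while $a_1+\dots+a_b<T$. At the first block where this sum reaches $T$, choose $w_b\in(0,1]$ so that $\sum_{b'\le b}w_{b'}a_{b'}=T$. Set $w_b=0$ afterwards. Each $w_b$ is determined by $\Lambda$ and the record before block $b$, and $\sum_bw_ba_b\le T$ always holds. By Eq.~\eqref{eq:var} and martingale orthogonality, $V=\sum_bw_b(Z_b-z_b)$ satisfies
\begin{equation}
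\E V^2\le C(Bd+T^2/d).
\end{equation}

Suppose that the test accepts and $\|\bar\rho_N-\sigma\|_1>\epsilon$. Then $\sum_bw_ba_b=T$. Also $\sum_bw_bZ_b\le T/6$, because it is a convex combination of two consecutive partial sums, one of which may be empty. The hypotheses give $B\le1+T/3$ and $T\ge24$. By Eq.~\eqref{eq:mean},
\begin{equation}
V\le T/6-T+2B\le-T/12.
\end{equation}
This event has probability at most $C(Bd/T^2+1/d)$. Substituting $B\le1+N/\ell$ and $T=N\epsilon^2/d$ finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:gaussian}}\label{app:gaussian}

We use the truncated Gaussian prior of Refs.~\cite{chll,chlls}, whose log-concavity is also exploited in Ref.~\cite{keskin}. Bounding a testing divergence by what has been learned about the hidden parameter follows the approach of Refs.~\cite{acharya,pauli}.

Let $g$ be a standard Gaussian vector in the space $\mathcal V$ of traceless Hermitian matrices, with the Frobenius inner product. A standard Gaussian Hermitian matrix has expected operator norm at most $C\sqrt d$~\cite{vershynin}. Since $g$ is its conditional expectation given the projection onto $\mathcal V$, Jensen's inequality gives $\E\|g\|\le C\sqrt d$. Moreover, $\|g\|_F^2$ is chi-squared with $\dim\mathcal V\ge d^2/2$ degrees of freedom. Hence there is a universal $\kappa\ge2$ such that, with probability at least $0.9$,
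\begin{equation}
\|g\|\le\kappa\sqrt d\quad\text{and}\quad\|g\|_F^2>d^2/\kappa.
\end{equation}
Condition $g$ on the first event, and set
\begin{equation}
\theta=sg,\qquad s=2\kappa^2\epsilon\,d^{-3/2},\qquad\epsilon_0=1/(8\kappa^3).
\end{equation}
Then $\E\theta=0$ and $\|\theta\|\le1/(4d)$. With probability at least $0.9$, we also have $\|\theta\|_1\ge\|\theta\|_F^2/\|\theta\|>2\epsilon$.

Define recursively
\begin{equation}
\rho_t=\id/d+\theta-m_{t-\ell},\qquad m_t=\E[\theta\mid Y_{\le t}],
\end{equation}
with $m_t=0$ for $t\le0$. This source has delay $\ell$, and $\rho_t\succeq\id/(2d)$.

For a fixed record, the likelihood of $\theta$ is a product of affine functions that are positive on the convex support of the prior. It is therefore log-concave. By the Brascamp--Lieb inequality, every posterior covariance has norm at most $s^2$. If $Y_t=y$, Bayes' rule gives
\begin{equation}
m_t-m_{t-1}=\frac{\E\bigl[(\theta-m_{t-1})\tr\bigl(\Pi_y(\theta-m_{t-1})\bigr)\mid Y_{<t}\bigr]}{\Pr(Y_t=y\mid Y_{<t})}.
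\end{equation}
The numerator has Frobenius norm at most $s^2\|\Pi_y\|_F\le s^2\tr\Pi_y$. The denominator is at least $\tr\Pi_y/(2d)$. Thus each increment of the martingale $m_t$ has Frobenius norm at most $2ds^2$, and
\begin{equation}
\E\|m_t-m_r\|_F^2\le4d^2s^4(t-r)\qquad(0\le r\le t).
\label{eq:increments}
\end{equation}

Given $Y_{<t}$, the next outcome is distributed as for the state $\id/d+H_t$, where $H_t=m_{t-1}-m_{t-\ell}$. Its relative entropy from the ideal conditional distribution is at most
\begin{equation}
d\sum_y\frac{(\tr\Pi_yH_t)^2}{\tr\Pi_y}\le d\sum_y\tr(\Pi_yH_t^2)=d\|H_t\|_F^2.
\end{equation}
The chain rule and Eq.~\eqref{eq:increments} give $\KL(P\|P_0)\le4d^3s^4N\min\{\ell-1,N\}$, which is the first claim.

Finally, $\bar\rho_N-\id/d=\theta-\bar m$ with $\bar m=\frac1N\sum_tm_{t-\ell}$. Convexity and Eq.~\eqref{eq:increments} give $\E\|\bar m\|_1^2\le4d^3s^4N$. Therefore $\Pr(\|\bar m\|_1>\epsilon)\le CN\epsilon^2/d^3$. Together with the bound on $\|\theta\|_1$, this proves the second claim. \qed

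\section{Proof of Proposition~\ref{prop:frozen}}\label{app:frozen}

\subsection{Averages of random pure states}

Let $\psi_1,\dots,\psi_n$ be independent Haar-random rank-one projectors. Write $G=\frac1n\sum_i\psi_i$, and let $\mu_n$ be its distribution.

\begin{lemma}\label{lem:pool}
Any distribution $\nu$ on states can be coupled to $\mu_n$ with expected trace-norm distance at most $\sqrt{8\KL(\nu\|\mu_n)/(nd)}$. Moreover,
\begin{equation}
\Var\|G-\id/d\|_1\le\frac4{nd},
\qquad
\E\|G-\id/d\|_1\ge\frac{(1-1/d)^{3/2}}{\sqrt{1+2n/d}}.
\end{equation}
\end{lemma}

\begin{proof}
For unit vectors, $\|uu^\dagger-vv^\dagger\|_1\le2|u-v|$. As a map into the trace norm, $G$ is therefore $(2/\sqrt n)$-Lipschitz in the $n$ vectors. Concentration on spheres gives the hypothesis of the transport inequality with $v=4/(nd)$. This proves the coupling bound and the variance bound.

Let $X_i=\psi_i-\id/d$ and $A=\sum_iX_i$. Then $\E X_i=0$ and $\E X_i^2=(1-1/d)\id/d$, so $\E\tr A^2=n(1-1/d)$. For traceless $W$, the second Haar moment gives $\E[X_iWX_i]=-W/[d^2(d+1)]$. Hence, for $i\ne j$,
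\begin{equation}
\tr X_i^4\le1,\qquad\E\tr(X_i^2X_j^2)\le1/d,\qquad\E\tr(X_iX_jX_iX_j)\le0.
\end{equation}
Expanding the fourth power gives $\E\tr A^4\le n+2n^2/d$. The last claim follows from H\"older's inequality, $\E\tr A^2\le(\E\|A\|_1)^{2/3}(\E\tr A^4)^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:leak}
Let $h<n$, and measure $\psi_1,\dots,\psi_h$ one at a time with adaptively chosen POVMs. The outcomes have the same distribution as for copies of $\id/d$, and
\begin{equation}
I(G;Y_1,\dots,Y_h)\le\log\frac{n}{n-h}.
\end{equation}
\end{lemma}

\begin{proof}
The states $\psi_t,\dots,\psi_n$ are independent of $(\psi_{<t},Y_{<t})$. Thus $\Pr(Y_t=y\mid Y_{<t})=\tr\Pi_y/d$, which is the first claim.

Let $\tau_t$ be the average of $\psi_t,\dots,\psi_n$. The pairs $(G,\psi_{<t})$ and $(\tau_t,\psi_{<t})$ determine each other. By exchangeability, $\E[\psi_t\mid\tau_t,\psi_{<t},Y_{<t}]=\tau_t$. Given these variables, outcome $y$ therefore has probability $\tr(\Pi_y\tau_t)$. Since $\tau_t$ is independent of $Y_{<t}$, Eq.~\eqref{eq:haar2} gives
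\begin{equation}
\Var\bigl(\tr(\Pi_y\tau_t)\mid Y_{<t}\bigr)\le\frac{(\tr\Pi_y)^2}{(n-t+1)\,d(d+1)}.
\end{equation}
Using $\sum_y\tr\Pi_y=d$, we obtain
\begin{equation}
I(G;Y_t\mid Y_{<t})\le I(\tau_t,\psi_{<t};Y_t\mid Y_{<t})
\le\E\sum_y\frac{\Var(\tr(\Pi_y\tau_t)\mid Y_{<t})}{\tr\Pi_y/d}
\le\frac1{n-t+1}.
\end{equation}
Summing over $t\le h$ proves the lemma.
\end{proof}

\subsection{The source and its record}

The source draws independent hidden states $\Gamma_1,\dots,\Gamma_K$ from $\mu_n$, and we put $\bar\Gamma=\frac1K\sum_j\Gamma_j$. Divide the rounds into blocks of length $h$, the last possibly shorter. Assign to block $b$ the index $j(b)\in\{1,\dots,K\}$ congruent to $b$ modulo $K$. With $j=j(b)$, the source prepares block $b$ as follows, using fresh hidden randomness.
\begin{enumerate}
\item It computes the posterior $\nu_b$ of $\Gamma_j$ given the record through block $b-K$. For $b\le K$, this is $\mu_n$.
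\item It takes the coupling of $\nu_b$ and $\mu_n$ from Lemma~\ref{lem:pool}. It draws $G_b$ from the conditional distribution of the second component, given that the first equals $\Gamma_j$.
\item It draws $n$ Haar-random pure states conditioned on having average $G_b$, and emits the first $h$, stopping at round $N$.
\end{enumerate}
The definition is recursive, since $\nu_b$ involves only earlier blocks. The block begins in round $(b-1)h+1$ and uses the record only through round $(b-K)h$. The delay is therefore $(K-1)h+1$.

For a fixed record, the likelihood of $(\Gamma_1,\dots,\Gamma_K)$ is a product over blocks, and the factor of block $b$ depends only on $\Gamma_{j(b)}$. The hidden states thus remain independent under the posterior, and a block changes only the posterior of its own hidden state. In particular, $\nu_b$ is also the posterior of $\Gamma_{j(b)}$ given the \emph{entire} record before block $b$.

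Conditioned on that record, $(\Gamma_{j(b)},G_b)$ consequently follows the chosen coupling. Hence $G_b$ has distribution $\mu_n$, and the $n$ pure states are independent and Haar random. By Lemma~\ref{lem:leak}, each block has the ideal conditional distribution. The full record therefore has distribution $P_0$.

\subsection{The average state}

Given the preceding record, the outcomes of block $b$ depend on $\Gamma_{j(b)}$ only through $G_b$. By data processing and Lemma~\ref{lem:leak}, they carry at most $\log[n/(n-h)]$ nats about $\Gamma_{j(b)}$. They carry none about the other hidden states. At most $N/(Kh)$ earlier blocks share the index $j(b)$, so the chain rule gives
\begin{equation}
\E\KL(\nu_b\|\mu_n)=I(\Gamma_{j(b)};\text{record before block }b)\le\frac{N}{Kh}\log\frac n{n-h}.
\label{eq:information}
\end{equation}

Let $L_b$ be the length of block $b$, and let $\alpha_j$ be the fraction of rounds with index $j$. Then $\bar\rho_N=\bar\Gamma+R_1+R_2$, where
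\begin{align}
R_1&=\frac1N\sum_bL_b\,(G_b-\Gamma_{j(b)}),\\
R_2&=\frac1N\sum_b\sum_{t\in b}(\rho_t-G_b)+\sum_j\Bigl(\alpha_j-\frac1K\Bigr)\Bigl(\Gamma_j-\frac{\id}d\Bigr).
\end{align}
Lemma~\ref{lem:pool}, Jensen's inequality and Eq.~\eqref{eq:information} give the stated bound on $R_1$.

For the first part of $R_2$, condition on $G_b$ and on everything generated before it. The differences $\psi_i-G_b$ in the pool are exchangeable and sum to zero. They therefore have mean zero and nonpositive expected pairwise inner products. Each has expected squared Frobenius norm $1-\tr G_b^2\le1$. The block sums are thus martingale differences with second moments at most $L_b$, and this part has second moment at most $1/N$.

For the second part, the matrices $\Gamma_j-\id/d$ are independent and centered, with second moments at most $1/n$. Since $\alpha_j\le1/K+h/N$, its second moment is at most
\begin{equation}
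\frac1n\sum_j\Bigl(\alpha_j-\frac1K\Bigr)^2=\frac1n\sum_j\alpha_j\Bigl(\alpha_j-\frac1K\Bigr)\le\frac h{nN}\le\frac1N.
\end{equation}
The triangle inequality gives $\E\|R_2\|_F^2\le4/N$. \qed

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:purity} and \ref{thm:channel}}\label{app:theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bounds.} Equation~\eqref{eq:tomography} covers short delays. It also covers long delays when $d$ is below any fixed constant, because $N_\star\ge d^{3/2}/\epsilon^2$. For long delays and sufficiently large $d$, Proposition~\ref{prop:test} makes both errors at most $0.1$ once $N\ge CN_\star$.

\emph{Lower bound for long delays.} Proposition~\ref{prop:gaussian}, Pinsker's inequality and the criterion~\eqref{eq:fool} give a universal $c_0>0$ for which certification is impossible in either of the following cases:
\begin{equation}
N\le\frac{c_0d^{3/2}}{\epsilon^2}\ \text{ with any }\ell,
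\qquad\text{or}\qquad
N\le\frac{c_0d^3}{\ell\epsilon^4}\ \text{ with }\ell\ge\epsilon^{-2}.
\label{eq:cases}
\end{equation}
If $\ell\ge3d/\epsilon^2$ and $N\le c_0N_\star/2$, one of them applies.

\emph{Lower bound for short delays.} Let $d_0\ge100$ be a constant chosen below, and take $c\le c_0d_0^{-3/2}$. By the first case of Eq.~\eqref{eq:cases}, it remains to treat
\begin{equation}
d\ge d_0,\qquad c_0d^{3/2}/\epsilon^2<N\le cd^3/\epsilon^2.
\end{equation}
Put $x=d/(3\epsilon^2)$, so that $x>3000$. Apply Proposition~\ref{prop:frozen} with
\begin{equation}
K=10,\qquad h=\lceil x/9\rceil,\qquad n=\lceil1.1h\rceil.
\end{equation}
The source has delay $9h+1>x\ge\ell$. Moreover, $\log[n/(n-h)]\le\log11$ and $x\le Kn\le11x/9+21\le1.25x$. Lemma~\ref{lem:pool}, applied to $Kn$ states, gives
\begin{equation}
\E\|\bar\Gamma-\id/d\|_1\ge\frac{0.99^{3/2}\,\epsilon}{\sqrt{\epsilon^2+5/6}}\ge1.06\,\epsilon.
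\end{equation}
The same lemma and Eq.~\eqref{eq:frozen} bound the three error terms:
\begin{equation}
\sqrt{\Var\|\bar\Gamma-\id/d\|_1}\le\frac{C\epsilon}d,\qquad
\E\|R_1\|_1\le C\sqrt c\,\epsilon,\qquad
\E\|R_2\|_1\le2\sqrt{\frac dN}\le\frac{2\epsilon}{\sqrt{c_0}\,d^{1/4}}.
\end{equation}
Choose $d_0$ large, and then $c$ small, so that each bound is at most $\epsilon/1000$. By Markov's inequality, with probability at least $0.7$ none of the three errors exceeds $\epsilon/100$. On this event $\|\bar\rho_N-\id/d\|_1\ge1.03\,\epsilon$. The record has distribution $P_0$, so the criterion~\eqref{eq:fool} applies. \qed

\subsection{Proof of Theorem~\ref{thm:purity}}

Proposition~1 and Lemma~1 of Ref.~\cite{zambrano} give $\|\hat\rho_{\mathrm{PLS}}-\bar\rho_N\|\le\eta/2$ with probability at least $0.9$ once $N\ge Cd\log(2d)/\eta^2$. On this event the two purities differ by
\begin{equation}
\bigl|\tr[(\hat\rho_{\mathrm{PLS}}-\bar\rho_N)(\hat\rho_{\mathrm{PLS}}+\bar\rho_N)]\bigr|\le\eta.
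\end{equation}

For the lower bound, take $h=\lfloor2^{-12}/\eta\rfloor$, $n=2h$ and $K=2$ in Proposition~\ref{prop:frozen}, and suppose $N\le dh^2/600$. Then $\E\|R_1\|_1\le1/20$. With probability at least $0.8$, both $\|R_1\|_1\le1/2$ and $\|R_2\|_F\le7/\sqrt N$ hold.

On this event, $\bar\Gamma+R_1$ has trace at least $1/2$ on the support of $\bar\Gamma$, whose dimension is at most $4h$. Also $\|\bar\rho_N\|_F\ge1/\sqrt N$, because the emitted states are pure. Therefore
\begin{equation}
\frac1{4\sqrt h}\le\|\bar\Gamma+R_1\|_F\le\|\bar\rho_N\|_F+\frac7{\sqrt N}\le8\|\bar\rho_N\|_F,
\end{equation}
and $\tr(\bar\rho_N^2)\ge2^{-10}/h\ge4\eta$. The record has distribution $P_0$, so a valid estimator outputs at most $1/d+\eta\le2\eta$ with probability at least $0.9$. It then errs by more than $\eta$ with probability at least $0.7$, a contradiction. Hence $N>dh^2/600\ge cd/\eta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:channel}}

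Only the lower bound remains. Let $J_t$ be the normalized Choi matrix of $\mathcal E_t$. Every pure input has the form $(A\otimes\id)|\Phi^+\rangle$, with $|\Phi^+\rangle$ maximally entangled, and it produces the output $(A\otimes\id)J_t(A^\dagger\otimes\id)$. Thus, including mixed inputs and random settings, the outcome probabilities are $\tr(Q_yJ_t)$ for operators $Q_y\succeq0$ determined by the earlier record.

Repeat the construction of Appendix~\ref{app:gaussian} in dimension $d^2$, with $\ell=1$. Take $\mathcal V$ to be the Hermitian matrices whose partial trace over the output vanishes. Its dimension is $d^4-d^2\ge d^4/2$, so the estimates for the prior still hold. Each $J_t=\id/d^2+\theta-m_{t-1}$ is positive and has the correct marginal, and so defines a channel.

Since $\E[J_t\mid Y_{<t}]=\id/d^2$, the record is distributed exactly as for the completely depolarizing channel. Equation~\eqref{eq:increments} used only positivity of the operators $\Pi_y$, so it applies to the $Q_y$. Hence, with probability at least $0.9-CN\epsilon^2/d^6$,
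\begin{equation}
\Bigl\|\frac1N\sum_tJ_t-\frac{\id}{d^2}\Bigr\|_1>\epsilon.
\end{equation}
The diamond distance is at least the trace-norm distance between normalized Choi matrices. The criterion~\eqref{eq:fool} therefore rules out certification for $N\le cd^6/\epsilon^2$. \qed

\end{document}
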